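# Random bits needed for pruning one-hidden-layer feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Randomized pruning reduces a network with $N$ hidden units to $n$ units, with error of order $n^{1/t-1}$ in every Banach space of Rademacher type $t$. We ask how many random bits this takes. For spaces with type constant at most $T>1$ we determine the trade-off up to constant factors: with about $kn^{1/k}+\log N$ bits, the best possible error is about $T^k n^{1/t-1}$. Thus $O(n^\delta+\log N)$ bits preserve the rate for every $\delta>0$, while $n^{o(1)}$ bits do not. For type 2 we also find exact constants: with $n^{1/k+o(1)}$ bits, the constant $C$ of independent sampling has to be replaced by $C^k$. The optimal algorithms are explicit. In contrast, $K$-wise independence guarantees the rate only when $K$ is proportional to $n$, and randomly chosen lists of subnetworks are far from optimal.

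**Keywords:**
randomized pruning, random bits, Rademacher type, averaging sampler, limited independence, complex interpolation

A convex combination $\sum_{i=1}^N c_ih_i$ can be approximated by the average of $n$ of its units, drawn independently with probabilities $c_i$. This argument of Maurey [Ps81] was applied to networks in Banach spaces by Darken et al. [DDGS93]. In type $t$ it gives error of order $n^{1/t-1}$, and the exponent cannot be improved (see, e.g., [IvKa26]).

Šámalová and Šámal [SaSa08] turned the argument into a pruning algorithm. Two features of their Algorithm 2.2 lead to the present article. Its sampling step reads only the coefficients $c_i$, so the same sample serves for any units and any norm. Also, its time analysis charges for random bits, about $n\log N$ of them. We ask how many of these bits are needed.

Earlier work suggests the answer $O(\log N)$. For scalars, and in Hilbert spaces, pairwise independence is enough [ChGo89], and the lower bound for scalar samplers is logarithmic [CEG95]. Random bits in scalar integration were studied by Heinrich, Novak and Pfeiffer [HNP04]. Naor, Rao and Regev [NRR19] treat sampling by Markov chains in $\mathcal L^p$. Xun and Zuckerman [XuZu24] construct matrix samplers with nearly logarithmic seed length, and they name other normed spaces as a direction for research. For general Banach spaces, Heinrich and Hinrichs [HeHi13] characterize the rate of randomized integration when randomness is free. We are not aware of earlier work on the seed length for spaces of a given type. It turns out to be polynomial in $n$.

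Section 1 fixes the model and states the main theorem. Section 2 gives the algorithms and Section 3 the matching lower bounds. In Section 4 we show that two standard ways of saving random bits fail. The methods are compared in Section 5.

## 1 Pruning Rules

Throughout, $1<t\le 2$ and $\alpha=1-1/t$. Logarithms are binary and $[N]=\{1,\dots,N\}$. The type constant $T_t(X)$ of a Banach space $X$ is the least $T$ such that
$$E\Big\|\sum_j\varepsilon_jx_j\Big\|^t\le T^t\sum_j\|x_j\|^t \tag{1.1}$$
for all finite sequences in $X$, where the $\varepsilon_j$ are independent uniform signs. We let $C_t(X)$ be the least $C$ such that
$$E\Big\|\sum_j\xi_j\Big\|^t\le C^t\sum_jE\|\xi_j\|^t \tag{1.2}$$
for independent mean-zero $\xi_j$ with finitely many values. This is the constant used in [SaSa08]. Symmetrization gives $T_t(X)\le C_t(X)\le 2T_t(X)$ [LeTa91, Proposition 9.11].

A *network* in $X$ is an expression
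$$f=\sum_{i=1}^Nc_ih_i,\qquad c_i\ge0,\quad \sum_i c_i=1,\quad \|h_i-f\|\le\rho .$$
It is *uniform* if all $c_i=1/N$. A *pruning rule with $r$ bits* assigns to the coefficients $(c_i)$ and a uniformly random seed in $\{0,1\}^r$ a set $S\subseteq[N]$ with $|S|\le n$. As in [SaSa08], the choice does not depend on the units. We put
$$\operatorname{err}(S)=\operatorname{dist}\big(f,\operatorname{span}\{h_i:i\in S\}\big).$$
Our lower bounds therefore allow optimal retraining of the output weights. Our algorithms need no retraining, since they output plain averages of units, possibly with repetitions.

**Theorem 1.1 (Random bits versus error)** *For every $t\in(1,2]$ and $T>1$ there is a constant $A$ with the following property. Let $N\ge4n$ and let $k$ be real with $1\le k\le(\log n)/A$.*

*(a) There is an explicit rule with at most $A(kn^{1/k}+\log N)$ bits such that, for every network in every space with $T_t(X)\le T$,*
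$$E\operatorname{err}(S)\le A\,T^k\rho\,n^{-\alpha}.$$

*(b) For every rule with at most $(kn^{1/k}+\log N)/A$ bits there is a uniform network in a finite-dimensional space with $T_t(X)\le T$ such that, for every seed,*
$$\operatorname{err}(S)\ge\tfrac14\,T^k\rho\,n^{-\alpha}.$$

Since (b) holds for every seed, it does not help to try all seeds and keep the best one. Part (a) follows from Theorem 2.4, and part (b) is proved in Section 3.2.

## 2 Randomized Algorithms with Short Seeds

We first remove the coefficients. Read $x\in\mathbb F_2^u$ as a binary fraction in $[0,1)$. Put $\iota(x)=i$ if this fraction lies in $[c_1+\dots+c_{i-1},\,c_1+\dots+c_i)$. The proportion of $x$ with $\iota(x)=i$ differs from $c_i$ by at most $2^{-u}$. Writing $\overline F$ for the average of a function over its domain, we get
$$\|\overline F\|\le\rho N2^{-u}\qquad\text{for } F(x)=h_{\iota(x)}-f. \tag{2.1}$$

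### 2.1 Sampling along Sums

The first construction shows where the $k$-th power comes from.

**Theorem 2.1 (Error of sampling along sums)** *Let $k\ge1$ be an integer, $m=\lfloor n^{1/k}\rfloor$ and $u=\lceil\log(nN)\rceil$. Choose $z_{l,a}\in\mathbb F_2^u$, for $l\in[k]$ and $a\in[m]$, independently and uniformly. This takes $kmu$ bits. Put*
$$g=m^{-k}\sum_{a\in[m]^k}h_{\iota(z_{1,a_1}+\dots+z_{k,a_k})}.$$
*If $C_t(X)\le C$, then*
$$E\|g-f\|\le(1+\tfrac1n)\,C^k\rho\,m^{-k\alpha}+\rho/n .$$

**Proof:** We claim that every $\Phi:\mathbb F_2^u\to X$ with $\overline\Phi=0$ satisfies
$$E\Big\|\sum_{a\in[m]^k}\Phi(z_{1,a_1}+\dots+z_{k,a_k})\Big\|^t\le(C^tm)^k\max_x\|\Phi(x)\|^t .$$
For $k=1$ this is (1.2). For $k>1$, condition on the $z_{l,a}$ with $l<k$ and put
$$\Psi(z)=\sum_{a\in[m]^{k-1}}\Phi(z+z_{1,a_1}+\dots+z_{k-1,a_{k-1}}).$$
Then $\overline\Psi=0$. By (1.2), the conditional expectation of $\|\sum_a\Psi(z_{k,a})\|^t$ is at most $C^tm$ times the average of $\|\Psi(z)\|^t$ over $z$. For each fixed $z$, the induction hypothesis applies to $\Phi(z+\cdot)$. This proves the claim.

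Now take $\Phi=F-\overline F$ with $F$ from (2.1), and use $\|\overline F\|\le\rho/n$. □

### 2.2 Sampling by Repeated Hashing

To reach the optimal seed length we must remove the factor $u$ and replace $C$ by $T$. We use simple tabulation hashing (see [PaTh12]), with table entries that are overlapping windows of one random string, as in convolution hashing [MNT93]. Applying samplers one after another is also a standard device (see [XuZu24]).

Let $u,d,b$ be positive integers and $\kappa=\lceil u/b\rceil$. Cut $x\in\mathbb F_2^u$ into $\kappa$ blocks of at most $b$ bits, read as integers $x_1,\dots,x_\kappa\in\{0,\dots,2^b-1\}$. Take random bits $w_1,\dots,w_{\kappa2^b+d}$ and define $H:\mathbb F_2^u\to\mathbb F_2^d$ by
$$H(x)_i=\sum_{l=1}^{\kappa}w_{(l-1)2^b+x_l+i}\pmod 2,\qquad i\in[d].$$
We call $H$ a *$(u,d,b)$-hash*.

**Lemma 2.2 (Error of one stage)** *If $T_t(X)\le T$ and $F:\mathbb F_2^u\times\mathbb F_2^d\to X$ is bounded in norm by $\rho$, then*
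$$E\Big\|2^{-u}\sum_xF(x,H(x))-\overline F\Big\|\le2^d\,T^{\kappa}\,2^{-\alpha u}\rho .$$

**Proof:** Expand $F(x,y)=\sum_{\eta\in\mathbb F_2^d}(-1)^{\eta\cdot y}F_\eta(x)$. The coefficients satisfy $\|F_\eta(x)\|\le\rho$, and the term $\eta=0$ contributes exactly $\overline F$.

Fix $\eta\ne0$. For $0\le p<\kappa2^b$ put $\varepsilon_p=(-1)^{\sum_i\eta_iw_{p+i}}$. The linear forms in the exponents have distinct last variables, so they are linearly independent. Hence the $\varepsilon_p$ are independent uniform signs. Moreover,
$$(-1)^{\eta\cdot H(x)}=\prod_{l=1}^\kappa\varepsilon_{(l-1)2^b+x_l},$$
and the factors come from $\kappa$ disjoint groups of signs. Applying (1.1) to one group after another gives
$$E\Big\|\sum_x(-1)^{\eta\cdot H(x)}F_\eta(x)\Big\|^t\le T^{t\kappa}2^u\rho^t .$$
Take $t$-th roots, divide by $2^u$ and sum over $\eta\neq0$. □

The factor $2^d$ is affordable when $u$ is well above $\log n$, so the stages can grow geometrically. The algorithm uses the following constants, which depend only on $t$ and $T>1$:
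$$\tau=\log T,\qquad\gamma=1+\frac\alpha4,\qquad b_*=\Big\lceil\frac{2\tau}\alpha\Big\rceil,\qquad a=\max_{j=0,1,\dots}\big(2+j+\tau j(j+1)-\gamma^j\big).$$

**Algorithm 2.3 (Probabilistic with a short seed)**

**Given:** a network with $N$ units, $2\le n\le N$, real $k\ge1$

1. Put $\ell=\lfloor\log n\rfloor$, $b=\lceil\ell/k+a/\tau\rceil+b_*$ and $D=1+\ell/b^2$.
2. For $j\ge0$ put $d_j=\lceil D\gamma^j\rceil$, $s_j=\sum_{i<j}d_i$ and $b_j=\max\{b-j,b_*\}$. Let $J$ be the least index with $s_J\ge\log N$.
3. For $0\le j<J$ draw independent $(\ell+s_j,d_j,b_j)$-hashes $H_j$.
4. For every $x\in\mathbb F_2^\ell$ put $x^{(0)}=x$ and $x^{(j+1)}=(x^{(j)},H_j(x^{(j)}))$ for $j<J$.

**Output:** $g=2^{-\ell}\sum_xh_{\iota(x^{(J)})}$

**Time:** $O(n\log^2N)$ bit operations in Step 4, and at most $n$ binary searches to evaluate $\iota$

**Theorem 2.4 (Error and seed length)** *If $T_t(X)\le T$, then Algorithm 2.3 satisfies $E\|g-f\|=O(T^k\rho n^{-\alpha})$. It uses $O(kn^{1/k}+\log N)$ random bits. The implied constants depend only on $t$ and $T$.*

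**Proof:** Put $\kappa_j=\lceil(\ell+s_j)/b_j\rceil$. Summing geometric series gives
$$\tfrac4\alpha D(\gamma^j-1)\le s_j\le\tfrac8\alpha D\gamma^j. \tag{2.2}$$
Since $0\le b-b_j\le j$ and $b_j\ge1$, we also have
$$\frac1{b_j}\le\frac{j+1}b,\qquad\frac1{b_j}\le\frac1b+\frac{j(j+1)}{b^2}. \tag{2.3}$$

*The error.* Let $F_J(x)=h_{\iota(x)}-f$ on $\mathbb F_2^{\ell+s_J}$, and let $F_j(x)=F_{j+1}(x,H_j(x))$ for $j<J$. Then $g-f=\overline{F_0}$, and $\|\overline{F_J}\|\le\rho2^{-\ell}$ by (2.1). The function $F_{j+1}$ is independent of $H_j$, so Lemma 2.2 gives
$$E\|\overline{F_j}-\overline{F_{j+1}}\|\le\rho\,2^{\omega_j},\qquad \omega_j=d_j+\tau\kappa_j-\alpha(\ell+s_j).$$
Using $\tau/b_j\le\alpha/2$, and then (2.2) and (2.3), we get
$$\begin{aligned}
\omega_j+\alpha\ell&\le1+\tau+D\gamma^j+\frac{\tau\ell}{b_j}-\frac{\alpha s_j}2\\
&\le1+\tau+\frac{\tau\ell}b+D\big(2+\tau j(j+1)-\gamma^j\big)\\
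&\le1+\tau+\frac{\tau\ell}b+D(a-j)\\
&\le1+\tau+a-j+\frac{\tau\ell(b+a/\tau)}{b^2}.
\end{aligned}$$
The last term is at most $\tau\ell/(b-a/\tau)\le\tau k$. Hence $\sum_j2^{\omega_j}\le2^{a+2}T^{k+1}2^{-\alpha\ell}$. As $2^\ell>n/2$, the error estimate follows.

*The seed.* Its length is $s_J+\sum_{j<J}\kappa_j2^{b_j}$. By (2.2), $d_j\le1+D+s_j$. Together with $D\le2\ell$ and $s_{J-1}<\log N$, this gives $s_J=O(\log N)$. Also $s_j=O(d_j)$, so $\sum_{j<J}s_j=O(\log N)$. Finally, $\ell/b\le k$ and $2^b=O(n^{1/k})$. We distinguish three kinds of stages.

- If $b_j>b_*$, then $b_j=b-j$. By (2.2) and (2.3), $\kappa_j=O(k(j+1)\gamma^j)$. Since $\gamma<2$, these stages contribute $O(k2^b)$.
- If $b_j=b_*$ and $s_j<\ell$, then (2.2) gives $\gamma^j<1+b^2$. There are $O(b)$ such stages, each costing $O(\ell)$. They contribute $O(kb^2)=O(k2^b)$.
- If $b_j=b_*$ and $s_j\ge\ell$, the stage costs $O(s_j)$. These stages contribute $O(\log N)$. □

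The stated time follows from $\sum_{j<J}\kappa_jd_j\le(\ell+s_J)s_J$.

## 3 Lower Bounds

On uniform networks, a rule with $r$ bits chooses from a fixed family of at most $2^r$ sets. We call a nonempty family $\mathcal S$ of subsets of $[N]$, each of size at most $n$, a *list*. Given a list, we construct a norm in which all of its members are poor subnetworks.

For $S\subseteq[N]$ put $\varphi_S(x)=\sum_{i\in S}x_i$. Let $e_1,\dots,e_N$ be the coordinate vectors of $\mathbb C^N$.

### 3.1 Reducing the Type Constant

We use complex interpolation of finite-dimensional spaces. Interpolation with a Hilbert space goes back to Pisier [Ps79], and a parameter of inverse logarithmic size is used, for a different purpose, by Naor [Na17]. We need two standard facts [BeLo76, Theorems 4.1.2 and 5.1.2].

1. An operator with norm $M_i$ from $X_i$ to $Y_i$, for $i=0,1$, has norm at most $M_0^{1-\theta}M_1^\theta$ from $[X_0,X_1]_\theta$ to $[Y_0,Y_1]_\theta$. This applies in particular to vectors and to functionals.
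2. With equal norms, $[\mathcal L^{p_0}(X_0),\mathcal L^{p_1}(X_1)]_\theta=\mathcal L^p([X_0,X_1]_\theta)$, where $1/p=(1-\theta)/p_0+\theta/p_1$.

By convention, $[X_0,X_1]_1=X_1$.

**Lemma 3.1 (From a norm to a hard network)** *Let $N\ge4n$ and let $\mathcal S$ be a list. Let $Y$ be $\mathbb C^N$ with a complex norm such that*
$$\|e_i\|_Y\le1,\qquad T_2(Y)\le B,\qquad\|\varphi_S\|_{Y^*}\le\sqrt n/L\quad(S\in\mathcal S).$$
*For every $\theta\in(0,1]$ there are a finite-dimensional space $X$ with $T_t(X)\le B^{2\alpha\theta}$ and a uniform network in $X$ with $\rho=2$ such that*
$$\operatorname{err}(S)\ge\Big(1-\frac{2n}N\Big)L^{2\alpha\theta}n^{-\alpha}\qquad(S\in\mathcal S).$$
*If $t=2$, then also $C_2(X)\le(2B)^\theta$, and one may take $\rho=2^\theta$.*

**Proof:** Put $W=[\ell_2^N,Y]_\theta$ and $V=[\ell_1^N,W]_{2\alpha}$. Inequality (1.1) with exponent $p$ bounds the operator $(x_j)\mapsto\sum\varepsilon_jx_j$ from $\ell_p(X)$ to $\mathcal L^p(X)$. It holds with constant one for $\ell_2^N$ with $p=2$, and for $\ell_1^N$ with $p=1$. Since $1/t=(1-2\alpha)+2\alpha/2$, interpolation gives $T_2(W)\le B^\theta$ and $T_t(V)\le B^{2\alpha\theta}$.

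The functional $\varphi_S$ has norm at most $\sqrt n$ on $\ell_2^N$ and at most $1$ on $\ell_1^N$. Therefore
$$\|e_i\|_V\le1,\qquad\|\varphi_S\|_{V^*}\le n^\alpha L^{-2\alpha\theta}=:\Lambda .$$

Regard $V$ as a real space and let $X=V\oplus_t\mathbb R$, so that $T_t(X)=T_t(V)$. Take $h_i=(e_i,R)$ with $R>0$, and let $f$ be their average. Then $\|h_i-f\|\le2$. The functional
$$(x,y)\mapsto y/R-\operatorname{Re}\varphi_S(x)$$
vanishes on $h_i$ for $i\in S$. Its value at $f$ is $1-|S|/N$, and its norm is at most $\Lambda+1/R$. Thus $\operatorname{err}(S)\ge(1-n/N)/(\Lambda+1/R)$, which gives the claim for large $R$.

Now let $t=2$, so that $V=W$. The vector $e_i-\frac1N\sum_je_j$ has norm at most $1$ in $\ell_2^N$ and at most $2$ in $Y$. Hence $\rho=2^\theta$ is admissible. For finite probability spaces $\Omega_j$, consider the operator
$$(\xi_j)\mapsto\sum_j(\xi_j-E\xi_j)$$
from vector-valued $\mathcal L^2$ on the disjoint union of the $\Omega_j$ to vector-valued $\mathcal L^2$ on their product. Its norm is at most $1$ for values in $\ell_2^N$. For values in $Y$ it is at most $2B$, by symmetrization. Interpolation gives $C_2(W)\le(2B)^\theta$, and the same bound holds for $W\oplus_2\mathbb R$. □

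The lemma raises $L$ and $B$ to the same power. So we may start from a space with a very large type constant, provided that $L\ge B^k$.

### 3.2 Lists of Small Size

Let $|\mathcal S|\le2^r$ and $q\ge2$. Define
$$\|x\|_Y^q=\frac12\sum_{i=1}^N|x_i|^q+\frac1{2|\mathcal S|}\sum_{S\in\mathcal S}|\varphi_S(x)|^q .$$
Then $\|e_i\|_Y\le1$ and $\|\varphi_S\|_{Y^*}\le2^{(r+1)/q}$. The space $Y$ is a subspace of an $\mathcal L^q$ space, so the inequalities of Khintchine and Minkowski give $T_2(Y)\le\sqrt q$. Lemma 3.1 therefore applies with
$$B=\sqrt q,\qquad L=\sqrt n\;2^{-(r+1)/q}. \tag{3.1}$$

**Theorem 3.2 (Every short list fails)** *Let $T>1$, $k\ge1$, $N\ge4n$ and $n^{1/k}\ge8T^{1/\alpha}$. Let $\mathcal S$ be a list with $\log|\mathcal S|\le kn^{1/k}/8$. Then there is a uniform network in a finite-dimensional space with $T_t(X)\le T$ such that*
$$\operatorname{err}(S)\ge\tfrac14T^k\rho\,n^{-\alpha}\qquad(S\in\mathcal S).$$

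**Proof:** Take $q=n^{1/k}/2$ and $r=kq/4$. Since $q\ge4$, we have $r+1\le kq/2$. So (3.1) gives
$$L\ge\sqrt n\,2^{-k/2}=q^{k/2}=B^k.$$
Since $q^\alpha\ge T$, there is $\theta\in(0,1]$ with $B^{2\alpha\theta}=T$. Then $L^{2\alpha\theta}\ge T^k$. Lemma 3.1 finishes the proof, because $\rho=2$ and $1-2n/N\ge1/2$. □

**Proof of Theorem 1.1(b):** Take $A\ge40$ with $2^A\ge8T^{1/\alpha}$. Then $n^{1/k}\ge8T^{1/\alpha}$, and in particular $T^k\le n^\alpha$. Let $r$ be the seed length of the rule.

If $\log N\le4kn^{1/k}$, then $r\le kn^{1/k}/8$ and Theorem 3.2 applies.

Otherwise we use the usual counting argument for scalar samplers. In this case $r\le\frac12\log N$. Also $N>n^4$, because $kn^{1/k}\ge e\ln n\ge\log n$. The sets of the list thus cover at most $2^rn\le N^{3/4}\le N/2$ indices. Take $X=\mathbb R$, with $h_i=0$ on the covered indices and $h_i=1$ elsewhere. Then $\rho=1$ is admissible and $\operatorname{err}(S)=f\ge1/2$ for every seed. □

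### 3.3 Exact Constants for Type 2

Fix $C>1$. Let $Q(n,N,r)$ be the infimum of those $Q$ for which some rule with $r$ bits has $E\operatorname{err}(S)\le Q\rho/\sqrt n$ on every network in every space with $C_2(X)\le C$. For comparison, independent sampling gives the constant $C$.

**Theorem 3.3 (Exact price of a short seed)** *Let $0<\delta\le1$. Let $n\to\infty$ with $N/n\to\infty$ and $r\le n^{\delta+o(1)}$. Then*
$$\liminf Q(n,N,r)\ge C^{1/\delta}.$$
*If moreover $\delta=1/k$ for an integer $k$ and $r\ge kn^{1/k}\lceil\log(nN)\rceil$, then*
$$\lim Q(n,N,r)=C^k .$$

The two conditions on $r$ are compatible whenever $\log N=n^{o(1)}$. This includes the polynomial range of $N$ expected in [SaSa08].

**Proof:** Take $q=\max\{r+1,n^\delta\}=n^{\delta+o(1)}$ in (3.1), so that $L\ge\sqrt n/2$. Put $\theta=\log C/\log(2\sqrt q)$, which tends to $0$. Lemma 3.1 with $t=2$ gives a space with $C_2(X)\le C$. Hence
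$$Q(n,N,r)\ge\Big(1-\frac{2n}N\Big)2^{-\theta}\Big(\frac{\sqrt n}2\Big)^\theta\longrightarrow C^{1/\delta}.$$
The upper bound is Theorem 2.1, since $\lfloor n^{1/k}\rfloor^k/n\to1$. □

## 4 Limited Independence and Random Lists

There are two usual ways to save random bits. One makes the samples only $K$-wise independent. The other draws a list of independent samples once, and afterwards picks a random member of the list. We show that both can be much worse than Algorithm 2.3. The reason is that a good list must contain subnetworks that overlap heavily, however long it is.

### 4.1 A Norm Built on Almost Orthogonal Vectors

We write $|x|$ for the Euclidean norm. The bound in the next lemma does not depend on the number of vectors.

**Lemma 4.1 (Type of the norm)** *Let $q\ge2$, let $m\ge1$ be an integer, and put $L=m^{1/2-1/q}$. Let $(v_s)_{s\in I}$ be a finite family in $\mathbb R^N$ with $|v_s|\le1$ and $|\langle v_s,v_{s'}\rangle|\le1/m$ for $s\ne s'$. Let $Y$ be $\mathbb C^N$ with the norm*
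$$\|x\|=\max\Big\{|x|,\ L\max_{U\subseteq I,\ |U|\le m}\Big(\sum_{s\in U}|\langle x,v_s\rangle|^q\Big)^{1/q}\Big\}.$$
*Then $T_2(Y)\le A_0\sqrt q$, where $A_0$ is an absolute constant.*

**Proof:** Taking real or imaginary parts does not increase the norm. At the cost of a factor $2$, we may therefore work with real vectors.

Put $\lambda=3/\sqrt m$. We begin with the argument of the Johnson bound from coding theory. The Gram matrix of at most $m$ of the $v_s$ has norm at most $2$. Hence $\sum_{s\in U}\langle x,v_s\rangle^2\le2|x|^2$ for $|U|\le m$. Since $m\lambda^2=9>8$, it follows that
$$|x|\le2\quad\Longrightarrow\quad\#\{s:|\langle x,v_s\rangle|>\lambda\}<m. \tag{4.1}$$

Let $\sum_j\|x_j\|^2\le1$ and $G=\sum_j\zeta_jx_j$, with independent standard Gaussian variables $\zeta_j$. Put
$$G_s=\langle G,v_s\rangle,\qquad\sigma_s^2=EG_s^2,\qquad\mu=(E|\zeta_1|^q)^{1/q}\le\sqrt q .$$
Since $E|G|^2\le1$, the event $\mathcal E=\{|G|\le2\}$ has probability at least $3/4$.

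*Large variances.* For $|U|\le m$, the triangle inequality in $\ell_{q/2}$ gives
$$\Big(\sum_{s\in U}\sigma_s^q\Big)^{2/q}\le\sum_j\Big(\sum_{s\in U}|\langle x_j,v_s\rangle|^q\Big)^{2/q}\le L^{-2}.$$
As $L^{-q}=m\cdot m^{-q/2}$, the set $I_0=\{s:\sigma_s>m^{-1/2}\}$ has fewer than $m$ elements. Taking $U=I_0$, we obtain
$$E\sum_{s\in I_0}|G_s|^q\le\mu^qL^{-q}. \tag{4.2}$$

*Small variances.* Let $s\notin I_0$ and $\sigma_s>0$. Write $G=G_sz+G'$, where $z$ is a fixed vector and $G'$ is a centered Gaussian vector independent of $G_s$. The function
$$\psi(y)=\Pr[\,|yz+G'|\le2\,]=\Pr[\mathcal E\mid G_s=y]$$
is even. It is nonincreasing for $y\ge0$, by Anderson's inequality for translates of a symmetric convex set [An55].

An increasing and a nonincreasing function of one random variable have nonpositive covariance. Apply this to $y^q$ and $\psi(y)$, under the law of $|G_s|$ conditioned on $|G_s|>\lambda$. We get
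$$E\big[|G_s|^q;\ |G_s|>\lambda,\ \mathcal E\big]\le E\big[|G_s|^q\ \big|\ |G_s|>\lambda\big]\cdot\Pr\big[|G_s|>\lambda,\ \mathcal E\big].$$

The tail function of $|G_s|$ is log-concave on $[0,\infty)$ and equals $1$ at $0$, so it is submultiplicative. Thus, given $|G_s|>\lambda$, the excess $|G_s|-\lambda$ is stochastically dominated by $|G_s|$. The conditional moment above is therefore at most
$$(\lambda+\mu\sigma_s)^q\le(3+\mu)^qm^{-q/2}.$$
By (4.1), the probabilities $\Pr[|G_s|>\lambda,\ \mathcal E]$ sum to at most $m$. Hence
$$E\Big[\sum_{s\notin I_0,\ |G_s|>\lambda}|G_s|^q;\ \mathcal E\Big]\le(3+\mu)^qL^{-q}. \tag{4.3}$$

*Combining the estimates.* Splitting each set $U$ into three parts gives
$$\|G\|\le|G|+Lm^{1/q}\lambda+L\Big(\sum_{s\in I_0}|G_s|^q\Big)^{1/q}+L\Big(\sum_{s\notin I_0,\ |G_s|>\lambda}|G_s|^q\Big)^{1/q}.$$
Here $Lm^{1/q}\lambda=3$. By (4.2) and (4.3), $E[\|G\|;\mathcal E]\le8+2\mu$. Consequently,
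$$\Pr\big[\|G\|>5(8+2\mu)\big]\le\tfrac14+\tfrac15<\tfrac12 .$$
For a centered Gaussian vector, $(E\|G\|^2)^{1/2}$ is at most an absolute constant times the median of $\|G\|$ [LeTa91, Section 3.1]. Finally, Jensen's inequality gives $E\|\sum\varepsilon_jx_j\|^2\le\frac\pi2E\|G\|^2$. □

### 4.2 Lists with Small Overlaps

**Theorem 4.2 (Every list with small overlaps fails)** *For every $t\in(1,2]$ and $T>1$ there is $\beta\in(0,\alpha)$, with $\beta\to\alpha$ as $T\to\infty$, such that the following holds. Let $N\ge4n$ and $K\ge1$. Suppose that distinct members of a list $\mathcal S$ have at most $K$ common elements. Then there is a uniform network in a finite-dimensional space with $T_t(X)\le T$ such that*
$$\operatorname{err}(S)\ge\tfrac18\,(n/K)^\beta\rho\,n^{-\alpha}\qquad(S\in\mathcal S).$$

**Proof:** Put $m=\max\{1,\lfloor n/K\rfloor\}$, so that $n/(2K)\le m\le n$. Apply Lemma 4.1 to the vectors $v_S=n^{-1/2}\sum_{i\in S}e_i$, with $q=\max\{4,T^{1/\alpha}/A_0^2\}$. Then
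$$\|e_i\|\le\max\{1,\sqrt{m/n}\}=1,\qquad\|\varphi_S\|_{Y^*}\le\sqrt n/L .$$
For $B=A_0\sqrt q$ we have $B^{2\alpha}\ge T$. Choose $\theta\in(0,1]$ with $B^{2\alpha\theta}=T$ and put $\beta=\alpha\theta(1-2/q)$. Lemma 3.1 gives $\operatorname{err}(S)\ge\frac14m^\beta\rho n^{-\alpha}$, which implies the stated bound. For large $T$ we have $\theta=1$, and $q\to\infty$ as $T\to\infty$. □

**Corollary 4.3 (Failure of the usual derandomizations)** *Let $n\ge2$, let $K\in[n]$, and let $N\ge n^4$ be a power of two. Call a list bad if some uniform network in a space with $T_t(X)\le T$ has*
$$\operatorname{err}(S)\ge\tfrac1{30}(n/K)^\beta\rho\,n^{-\alpha}$$
*for all members $S$ of the list.*

*(a) There are $K$-wise independent uniform indices $i_1,\dots,i_n\in[N]$, generated from $K\log N$ bits, whose possible sets of values form a bad list.*

*(b) A list of $N^K$ independent samples, each of $n$ independent uniform indices, is bad with probability at least $1-1/N$.*

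**Proof:** Since $8\sqrt{13}<30$, by Theorem 4.2 it is enough to bound all overlaps by $13K$.

(a) We modify the polynomial construction of [Jf74]. Let $\mathbb F$ be the field with $N$ elements, let $z_1,\dots,z_n\in\mathbb F$ be distinct, and let $\pi_j:\mathbb F\to[N]$ be bijections. For a uniformly random polynomial $P$ of degree less than $K$, the indices $i_j(P)=\pi_j(P(z_j))$ are $K$-wise independent and uniform. We show that independent random bijections are suitable with positive probability.

Suppose that the samples of $P\ne P'$ have $13K$ common elements. For each of them choose a pair $(j,j')$ such that the element equals $i_j(P)=i_{j'}(P')$. Fewer than $K$ pairs have $j=j'$. The other pairs are arcs of a directed graph with all in-degrees and out-degrees at most one. Each arc meets at most two others, so $4K$ of the arcs are vertex-disjoint.

For fixed $P,P'$ and a fixed choice of $4K$ disjoint arcs, the corresponding equalities hold with probability $N^{-4K}$. There are fewer than $N^{2K}$ pairs $P\ne P'$, and at most $n^{8K}\le N^{2K}$ choices of arcs. The total probability is thus less than one.

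(b) Two independent samples have at least $6K$ common elements with probability at most $\binom n{6K}(n/N)^{6K}\le N^{-3K}$. There are fewer than $N^{2K}$ pairs of samples. □

Part (a) is nearly the worst that can happen. An average of $n$ terms is the mean of its $n$ cyclic subaverages of length $K$. By (1.2), every $K$-wise independent sample with marginals $(c_i)$ therefore has expected error at most $2T\rho K^{-\alpha}$. The lower bound equals $\frac1{30}\rho K^{-\alpha}(K/n)^{\alpha-\beta}$. So for large $T$, a $K$-wise independent sample of $n$ units can be hardly better than a sample of $K$ units. For every $T>1$, $K$-wise independence guarantees the rate $n^{-\alpha}$ if and only if $K=\Omega(n)$.

## 5 Comparison of the Rules

Table 5.1 collects the estimates, under the hypotheses of the respective theorems. The *loss* is the worst expected error over spaces with $T_t(X)\le T$, divided by $\rho n^{-\alpha}$.

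| Rule | Random bits | Loss |
|---|---|---|
| Independent sampling [SaSa08] | $O(n\log N)$ | at most $2T$ |
| Algorithm 2.3 | $O(kn^{1/k}+\log N)$ | $O(T^k)$ |
| Any rule | at most $kn^{1/k}/8$ | at least $T^k/4$ |
| Rules of Corollary 4.3 | $K\log N$ | at least $(n/K)^\beta/30$ |

Table 5.1: Random bits and loss of the rules.

For example, let $n$ be a large power of two, let $N=n^4$, and allow $\sqrt n$ bits. Algorithm 2.3 with $k=3$ has bounded loss. A random list with the same seed length typically loses a power of $n$.

**1. scenario: the space is known in advance** The spaces in Sections 3 and 4 depend on the list, but this dependence can be removed.

**Corollary 5.1 (One space for all rules)** *For every $t\in(1,2]$ and $T>1$ there is a separable reflexive space $Z$ with $T_t(Z)\le T$ and the following property. Suppose that a sequence of rules, with $N=N(n)\ge4n$, has expected error at most $Q\rho n^{-\alpha}$ on all networks in $Z$, for a constant $Q$. Then there is $\delta>0$ such that the rules use at least $n^\delta$ bits for all large $n$.*

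**Proof:** Let $Z$ be the $\ell_t$-sum of the countably many spaces given by Theorem 3.2, for all admissible $n,N,\mathcal S$ and integers $k$. Inequality (1.1) passes to $\ell_t$-sums with the same constant. Choose an integer $k\ge1$ with $T^k>4Q$. For large $n$, the rules must then use more than $kn^{1/k}/8$ bits. □

**2. scenario: the space is $\mathcal L^p$** For fixed $1<p<\infty$, $O(\log N)$ bits suffice by a standard argument (compare [NRR19]). Take $K$-wise independent uniform points $z_j\in\mathbb F_2^u$, with $K\ge p$ even and $u=\lceil\log(nN)\rceil$. The scalar operator $F\mapsto\frac1n\sum_jF(z_j)-\overline F$ has norm at most $2$ on $\mathcal L^1$. On $\mathcal L^2$ and $\mathcal L^K$ it has the same norm as for independent points, which is $O(n^{-1/2})$. The Riesz–Thorin theorem, Fubini's theorem and (2.1) give the usual rate. The polynomial lower bound is thus invisible in the standard examples of spaces with type.

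**3. scenario: the units may be inspected** The spaces of Theorem 3.2 are uniformly smooth. To see this, consider the inequality
$$E\|x+\varepsilon y\|^p\le\|x\|^p+M^p\|y\|^p .$$
It holds in $\ell_1^N$ with $(p,M)=(1,1)$, in $\ell_2^N$ with $(2,1)$, and in $\mathcal L^q$ with $(2,\sqrt q)$ [BCL94]. It says that $(x,y)\mapsto x+\varepsilon y$ is a contraction when the second coordinate has weight $M$. Such weights interpolate geometrically, so the spaces of Theorem 3.2 satisfy it with $(p,M)=(t,T)$.

The iterative algorithm of [DDGS93, SaSa08] therefore attains error $O(\rho n^{-\alpha})$ in these spaces with no random bits. It pays by evaluating functionals on the units. The random bits in Theorem 1.1 are the cost of avoiding those evaluations.

## 6 Conclusion

We determined, up to constant factors in the seed length and in the error, how much randomness is needed to prune a network in spaces of a given Rademacher type without inspecting its units. The rate of independent sampling survives with any positive power of $n$ as the seed length, apart from an additive $O(\log N)$, and it does not survive with less. Good rules must produce heavily overlapping subnetworks, which limited independence does not ensure and random lists typically lack.

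For type 2 we found the exact asymptotic constant at the seed lengths $n^{1/k+o(1)}$ with integer $k$. For other exponents $\delta$, when $N/n\to\infty$ and $\log N=n^{o(1)}$, our results place it between $C^{1/\delta}$ and $C^{\lceil1/\delta\rceil}$. We do not know its value there.
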